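# Private pointwise treatment effects on many outcomes: how the cost of rough confounding composes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately many pointwise treatment effects can be released from one observational sample under pure $\epsilon$-differential privacy, $0<\epsilon\le1$. Each of $n$ records contains a scalar covariate, $q$ binary treatments and $m$ binary outcomes per treatment, giving $p=qm$ effects. We assume overlap, a design density between $1/2$ and $3/2$, nuisance regressions of Hölder order $1/10$, and Lipschitz contrasts. The loss is root-mean-square error across effects. Put
$$r(K)=\min\Big\{1,\max\big\{n^{-1/4},\,(n^2\epsilon/K)^{-1/7},\,(n\epsilon/p)^{-1/2}\big\}\Big\}.$$
Dividing the budget among optimal scalar procedures gives $r(p)$. If the design density is also $1/10$-Hölder, we show that the minimax risk is $r(q)$ up to logarithmic factors. The privacy cost of rough confounding is then paid once per treatment, whatever the number of outcomes. Some restriction on the design is necessary. For a merely measurable density, $q=1$ and $m^{118}\le n^3\epsilon^5$, the minimax risk is $r(\sqrt m)$ up to logarithmic factors.

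## 1 Introduction

This paper examines how far an optimal private guarantee for one treatment effect extends to many effects. The source paper [S] considers one binary treatment and one binary outcome. It proves that the private minimax error for the conditional effect at a point has order
$$\min\big\{1,\max\{n^{-1/4},(n^2\epsilon)^{-1/7},(n\epsilon)^{-1/2}\}\big\}.$$
The last term is the usual cost of a private local average. The middle term comes from confounding. Rough nuisance functions are removed by comparing records with nearly equal covariates, and such pairs are scarce.

Observational studies often report many outcomes. Replacing $\epsilon$ by $\epsilon/p$ gives the rate $r(p)$. This replacement is optimal for the mean of an arbitrary bounded vector, and it remains optimal for the last term. We call the value of $K$ needed in the middle term the *composition factor*. For root-mean-square error, and up to logarithmic factors, we obtain the following values.

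| Experiment | Composition factor |
|---|---|
| Hölder design, any $q$ and $m$ | $q$ |
| Measurable design, $q=1$, $m^{118}\le n^3\epsilon^5$ | $\sqrt m$ |
| Measurable design, $m=1$ | $p$ |

At $\epsilon=1$, under either design assumption, one treatment can be reported on $\sqrt n$ outcomes with the single-outcome accuracy $n^{-1/4}$, up to logarithms. Budget splitting gives only $n^{-3/14}$ for that many outcomes. Polynomially more outcomes force a slower rate. When every effect has its own treatment, the corresponding limit is $n^{1/4}$ effects.

The saving comes from the shared propensity. By Cauchy–Schwarz, the confounding bias lies close to the few directions in which the outcome regressions have substantial rough variation. The difficulty is to find these directions, since pure privacy ordinarily charges the full dimension for each one. We use all local records to construct a private prior on directions, and use the scarce pairs only to select from that prior. A direction whose projections on the data have size $c$ costs about $c^{-2}$ in log prior mass. Its pair score has sensitivity proportional to $c^2$, and the two factors cancel.

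The lower bounds mark the limits of this saving. With distinct treatments, we place all information about the effects in a small set of close pairs. With one treatment and a rough design, we make the design depend on the outcome regressions so that it hides the direction of their rough variation.

Sections 2–6 present related work, the model, the release, the matching bounds and the limitations. The appendices contain the upper-bound ingredients, the lower-bound experiments and the proofs of the main results.

## 2 Related work

The closest result is [S, Theorem 2], whose nonprivate term agrees with Kennedy et al. (2024). We borrow from [S] the within-cell pair ratio and the overlapping cosine perturbations. Hou and Li (2026) and Aronow and Lopatto (2026) identify nonprivate problems made harder by a rough design. In the present model, [S] shows that design roughness has no cost for one outcome, so the cost in Theorem 3 arises only when several outcomes are released. Asiaee and Aryan (2026) reuse one private synthetic dataset for several causal estimands. Our question is the minimax dependence on the number of effects.

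The release uses the exponential mechanism (McSherry and Talwar, 2007), its application to principal directions (Chaudhuri et al., 2012; Kapralov and Talwar, 2013), and output perturbation (Chaudhuri et al., 2011). Measuring complexity by an inverse squared margin follows Langford and Shawe-Taylor (2002) and, under privacy, Nguyen et al. (2020). Private data-dependent priors appear in Dziugaite and Roy (2018). Singhal and Steinke (2021) and Dagan et al. (2024) obtain dimension-free guarantees under approximate privacy and spectral conditions. Here privacy is pure, and the dependence among outcomes is unrestricted.

The converses use packing (Hardt and Talwar, 2010) in a coupling form (Acharya et al., 2021). The contributions on that side are the experiments in Lemmas 6 and 7.

## 3 Observation model and decision criterion

The constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, are numerical. The Euclidean norm is $\|\cdot\|$.

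We observe $n$ independent copies of a record containing $X\in[0,1]$, binary treatments $A_k$ and binary outcomes $Y_{kl}$, for $k\le q$ and $l\le m$. Let $f$ be the density of $X$, and write
$$e_k(x)=\mathbb E[A_k\mid X=x],\qquad \mathbb E[Y_{kl}\mid X=x,A_k]=\mu_{kl}(x)+A_k\tau_{kl}(x).$$

**Definition 1** (Model classes). The class $\mathcal P_{q,m}$ consists of the laws for which:

- $1/2\le f\le3/2$ and $1/4\le e_k\le3/4$;
- every $e_k$ and $\mu_{kl}$ is $1/10$-Hölder with constant 3;
- every $\tau_{kl}$ is Lipschitz with constant 3.

The subclass $\mathcal P^H_{q,m}$ also requires $f$ to be $1/10$-Hölder with constant 3.

Thus each triple $(X,A_k,Y_{kl})$ follows the observational model of [S]. Under consistency and conditional exchangeability, $\tau_{kl}$ is the causal contrast. The target is $\theta=(\tau_{kl}(1/2))\in[-1,1]^p$.

**Definition 2** (Private minimax risks). A randomized release is $\epsilon$-private if replacing one entire record of any dataset multiplies the probability of each output event by at most $e^\epsilon$. Set
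$$R_{q,m}=\inf_{\hat\theta\ \epsilon\text{-private}}\ \sup_{\mathcal P_{q,m}}\ \mathbb E\,p^{-1/2}\|\hat\theta-\theta\|,$$
and define $R^H_{q,m}$ using $\mathcal P^H_{q,m}$. The benchmark $r(K)$ is the one displayed in the abstract.

## 4 A private release based on selected directions

We construct a base procedure for $q=1$ that estimates $\vartheta=\theta/\sqrt m$. It uses a public Poisson$(n)$ number of records and returns zero if that number exceeds $2n$. Appendix C converts it to the fixed-sample problem.

Let $\Lambda=\lceil\log_2n\rceil$, with $n$ larger than a numerical constant. Fix a public accuracy $t\le1$ satisfying
$$nt^4\ge\Lambda^{36},\qquad n^2\epsilon t^7\ge\Lambda^{18},\qquad n\epsilon t^2\ge m\Lambda^{18}.\tag{1}$$

**Cells and pairs.** Let $W$ be the interval of length $t$ centered at $1/2$. Let $\delta_0$ be the largest number of the form $t2^{-i}$ not exceeding $1/n$. Put $\delta_\ell=2^{-\ell}\delta_0$, and let $L\ge0$ be the first index with $\delta_L\le t^5$. Then $L+1\le\Lambda$.

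At scale $\delta=\delta_\ell$, partition $W$ into cells $C$ of width $\delta$, with record counts $n_C$. Put $N=n^2t\delta$. For functions $g,g'$ of a record $O$, at most one of them vector-valued, set $g_C=\delta^{-1}\mathbb E[g\,1\{X\in C\}]$ and
$$Q_\ell(g,g')=\frac\delta t\sum_Cg_Cg'_C,\qquad \hat Q_\ell(g,g')=\frac1N\sum_C1\{n_C\le\Lambda\}\sum_{\substack{i\ne i'\\X_i,X_{i'}\in C}}g(O_i)g'(O_{i'}).$$
A replacement affects at most two cells, so $\hat Q_\ell$ has sensitivity at most $4\Lambda^2\|g\|_\infty\|g'\|_\infty/N$.

**Clipped projections.** Let $V$ be a function of the record with values in the unit ball of $\mathbb R^m$. Put $J=\lceil\log_2\sqrt m\rceil$ and $c_j=2^{-j}$ for $0\le j\le J$. Then $J+1\le\Lambda$ and $c_j^{-2}\le4m$.

For $\|w\|\le2$, let $z_w=\langle V,w\rangle$, and let $z_{w,j}$ be $z_w$ clipped to $[-2c_j,2c_j]$. With $\|g\|_1=t^{-1}\mathbb E[|g|1\{X\in W\}]$, define the clipping excesses
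$$\mathcal E_j(w)=\|z_w-z_{w,j}\|_1,\qquad\hat{\mathcal E}_j(w)=\frac1{nt}\sum_{X_i\in W}\big(|\langle V_i,w\rangle|-2c_j\big)_+ .$$

**Algorithm 1** (Direction selection). The inputs are a nonzero subspace $H$, a level $j$, a tolerance $a$, a budget $\epsilon_0$, and a score $S(w)$ with public sensitivity bound $\Delta$.

1. On $H$, for $0\le k\le J$, define
$$F_k(y)=\frac1{ant}\sum_{X_i\in W}\big(|\langle V_i,y\rangle|-c_k\big)_+,\qquad \operatorname{prox}_k(\xi)=\arg\min_{y\in H}\big\{\tfrac12\|y-\xi\|^2+F_k(y)\big\}.$$
Put $\Psi_j(\xi)=\xi-\operatorname{prox}_{j+1}(\xi)$ for $j<J$, and $\Psi_J(\xi)=\xi$.
2. Let $\pi_j$ be the density of $\Psi_j(c_j\Lambda^{-3}\gamma)+Z$. Here $\gamma$ is standard Gaussian on $H$, and $Z$ is independent with density proportional to $\exp(-ant\epsilon_0\|z\|/2)$ on $H$.
3. Draw $\hat w$ from the density proportional to $\pi_j(w)\,1\{\|w\|\le2\}\exp(\epsilon_0S(w)/\Delta)$.

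To *release* a $d$-dimensional vector of sensitivity $\Delta$, we add noise with density proportional to $\exp\{-\epsilon\|z\|/(\Lambda\Delta)\}$. This is $\epsilon/\Lambda$-private, and the noise has expected norm $d\Lambda\Delta/\epsilon$.

**Algorithm 2** (Multiscale release). The inputs are statistics $\hat I_0,\dots,\hat I_L\in\mathbb R^m$ and, for each $\ell<L$, a number of rounds $T$, a tolerance $a$ and scores $S_j$.

1. Release $\hat I_0$.
2. For each $\ell<L$, start from $E=\{0\}$ and perform $T$ rounds, stopping if $E=\mathbb R^m$. A round runs Algorithm 1 at every level $j$, with $H=E^\perp$ and $\epsilon_0=\epsilon/(T\Lambda^2)$, and then enlarges $E$ by the span of the outputs. After the rounds, release the projection $P_E(\hat I_{\ell+1}-\hat I_\ell)$ within $E$.
3. Return the sum of the released vectors.

At scale $\ell<L$, write $\eta=\delta^{1/10}$ and $\rho=\eta^2/t$. Since $t^5<\delta\le1/n$, condition (1) gives
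$$1<\rho\le n^{1/20},\qquad N=n^2t^6\rho^5,\qquad \eta\rho^2=\delta^{1/2}/t^2\le1.\tag{2}$$

**Tuning for Hölder design.** Let $\tilde Y=(Y_{1l})_{l\le m}/\sqrt m$ and $A=A_1$, and fix a unit vector $v_0$. Run Algorithm 2 with $\hat I_\ell=\hat Q_\ell(U,V)$ for each of
$$(U,V)=(1-A,\,A\tilde Y),\qquad(A,\,(1-A)\tilde Y),\qquad(1-A,\,Av_0).$$
Let $\chi$ equal $1$ on the left half of each cell at scale $\ell$ and $-1$ on the right half. Use $T=\lceil\rho^2\Lambda^4\rceil$, $a=t\rho^2\Lambda^{-4}$ and
$$S_j(w)=\begin{cases}\hat Q_\ell(\chi U,\chi z_{w,j})-\Lambda\eta\,\hat{\mathcal E}_j(w),&c_j>\rho^{-3},\\ \hat Q_\ell(\chi z_{w,j},\chi z_{w,j})-6c_j\hat{\mathcal E}_j(w),&c_j\le\rho^{-3}.\end{cases}$$
Subtract the second output from the first. Divide by the $v_0$-coordinate of the third, floored at $3/64$.

**Tuning for measurable design.** Take $V=\tilde Y$. Release each $\hat Q_\ell(1-A,A)$ and floor it at $3/64$ to obtain $\tilde D_\ell$. Put
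$$\hat B_\ell(g)=\big\{\hat Q_\ell(1-A,Ag)-\hat Q_\ell(A,(1-A)g)\big\}/\tilde D_\ell .$$
Run Algorithm 2 with $\hat I_\ell=\hat B_\ell(V)$, $T=\Lambda^4$, $a=t$ and
$$S_j(w)=(\hat B_{\ell+1}-\hat B_\ell)(z_{w,j})-\Lambda\hat{\mathcal E}_j(w).$$

**Theorem 1** (Private upper bounds). For all $n\ge2$, $0<\epsilon\le1$ and $q,m\ge1$,
$$R^H_{q,m}\le C(\log n)^{14}\,r(q),$$
$$R_{q,m}\le C(\log n)^{14}\min\Big\{r(q\sqrt m),\ \max\big\{r(q),(n^2\epsilon/q)^{-2/15}\big\}\Big\}.$$

## 5 Optimal estimation of many effects

The first converse shows that the cost per treatment is unavoidable. It also shows that sharing a treatment cannot remove the composition factor entirely.

**Theorem 2** (Frontier under Hölder design). For all $n\ge2$, $0<\epsilon\le1$ and $q,m\ge1$,
$$c\,r\big(\max\{q,\min\{p,\log n\}\}\big)\le R^H_{q,m}\le C(\log n)^{14}\,r(q).$$
The lower bound holds even if $X$ is known to be uniform.

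The second converse shows that the design condition cannot be dropped.

**Theorem 3** (Square-root composition under measurable design). Let $n\ge2$, $0<\epsilon\le1$, $q=1$ and $m^{118}\le n^3\epsilon^5$. Then
$$c\,r(\sqrt m)\le R_{1,m}\le C(\log n)^{14}\,r(\sqrt m).$$

For example, take $\epsilon=n^{-1/4}$ and $m=\lfloor n^{1/68}\rfloor$. Up to logarithms, the risk is $n^{-1/4}$ under Hölder design and $n^{-1/4}m^{1/14}$ under measurable design.

**Proposition 1** (Further matched regimes). If $m=1$ or $\epsilon/q\ge n^{-1/8}$, then
$$c\,r(q)\le R_{q,m}\le C(\log n)^{14}\,r(q).$$

At $\epsilon=1$ and $q=1$, the inequality $r(q)\le n^{-1/4}$ holds exactly when $p\le\sqrt n$. At $\epsilon=1$ and $m=1$, it holds exactly when $p\le n^{1/4}$. These are the limits quoted in the introduction.

## 6 Discussion and limitations

The two privacy terms in the scalar frontier compose differently. The local-average term counts effects. Under Hölder design, the confounding term counts treatments, up to logarithms. The robustness to rough design established in [S] is free for one outcome but can have a polynomial cost for many.

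The bounds leave a gap for measurable design when $m$ is large and $\epsilon/q<n^{-1/8}$. The exponent 118 and the logarithmic powers are not optimized. The results concern pure privacy, root-mean-square loss and the smoothness orders of [S]. They do not cover the largest coordinate error, and we do not claim an efficient sampler for Algorithm 1.

# Appendices

## A Upper-bound ingredients

Throughout, the conventions of Section 4 and condition (1) apply. Since $n$ is large, $\Lambda$ exceeds any given numerical constant.

### A.1 Sampling deviations

**Lemma 1** (Uniform deviations). With probability $1-o(1)$, uniformly over $\|w\|\le2$ and all scales and levels:

- every $\hat Q_\ell$ used in Section 4 is within $\Lambda^5/\sqrt N\le2t\Lambda^{-13}$ of the corresponding $Q_\ell$;
- $|\hat{\mathcal E}_j(w)-\mathcal E_j(w)|\le t\Lambda^{-13}$.

*Proof.* 1. Without the restriction $n_C\le\Lambda$, the statistic $\hat Q_\ell$ is unbiased. Each $n_C$ is Poisson with mean $\nu_C\le3n\delta/2\le3/2$, and $\sum_C\nu_C^2\lesssim N$. Also
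$$\mathbb E[n_C(n_C-1)1\{n_C>\Lambda\}]=\nu_C^2\Pr(n_C\ge\Lambda-1)\le\nu_C^2/n .$$
The bias is therefore $O(1/n)$.

2. Maurer (2016, Theorem 3) states that, if $\psi_i(w)-\psi_i(w')\le\|\phi_i(w)-\phi_i(w')\|$, then
$$\mathbb E\sup_w\sum_i\varsigma_i\psi_i(w)\le\sqrt2\,\mathbb E\sup_w\sum_{i,k}\varsigma_{ik}\phi_i(w)_k$$
for independent fair signs $\varsigma$. The index set is countable, which suffices here by continuity.

Our cell contributions are independent. Those depending on $w$ vanish at $w=0$ and are $4\Lambda^{3/2}$-Lipschitz in $(\langle V_i,w\rangle)_{X_i\in C}$. Only records that share a cell contribute, and their expected number is $O(N)$. Symmetrization and Maurer's inequality bound the expected maximal deviation by
$$C\Lambda^{3/2}N^{-1}\,\mathbb E\Big\|\sum_i\varsigma_iV_i\Big\|\lesssim\Lambda^{3/2}/\sqrt N,$$
where the sum runs over those records. This also covers the vector statistics, because $z_{w,0}=z_w$. For $\hat Q_\ell(1-A,A)$, the variance is $O(\Lambda^4/N)$.

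3. Condition on the number of records in $W$. Symmetrization and contraction, together with the Poisson variance of that number, give $\mathbb E\sup_w|\hat{\mathcal E}_j-\mathcal E_j|\lesssim(nt)^{-1/2}$.

4. There are $O(\Lambda^2)$ families of statistics. Apply Markov's inequality and a union bound, using $nt\ge\Lambda^{36}t^{-2}$ and $N\ge\frac12\min\{nt,n^2t^6\}\ge\frac12\Lambda^{36}t^{-2}$. ∎

### A.2 The private prior

**Lemma 2** (Direction selection). Algorithm 1 is $4\epsilon_0$-private. Suppose $ant\epsilon_0\ge m\Lambda^3$. Fix a dataset of at most $2n$ records and a vector $b$ with $P_Hb\ne0$. There is a level $j$ such that, with
$$\mathcal W=\big\{w\in H:\ \|w\|\le2,\ \ \langle b,w\rangle\ge\|P_Hb\|/(2\Lambda),\ \ \hat{\mathcal E}_j(w)\le a\big\},$$
the set $\mathcal W$ is nonempty and the output at level $j$ satisfies
$$S(\hat w)\ge\inf_{\mathcal W}S-\frac{2\Lambda^6\Delta}{c_j^2\epsilon_0}\tag{3}$$
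with probability at least $1-n^{-2}$.

*Proof.* 1. *Privacy.* A replacement changes $F_k$ by a $2/(ant)$-Lipschitz function. By strong convexity, $\operatorname{prox}_k(\xi)$ moves by at most $2/(ant)$. Hence $\pi_j$ changes pointwise by a factor at most $e^{\epsilon_0}$. The exponential tilt contributes another such factor, and normalization at most doubles the total exponent.

2. *Decomposition.* Replace each $V_i$ by $P_HV_i$, which preserves its inner products with $H$. Put
$$\xi_0=P_Hb/\|P_Hb\|,\qquad \xi_{j+1}=\operatorname{prox}_{j+1}(\xi_j),\qquad w_j=\Psi_j(\xi_j).$$
Then $\sum_{j=0}^Jw_j=\xi_0$. A proximal map and its residual are firmly nonexpansive, and here both fix zero. Thus $\|\xi_j\|\le1$ and $\|w_j\|\le1$.

We have $F_0(\xi_0)=0$. Comparing each minimization with $y=0$ gives $F_j(\xi_j)\le1/2$. Choose $j$ with $\langle b,w_j\rangle\ge\|P_Hb\|/\Lambda$.

3. *Typical noise.* Put $\sigma=c_j\Lambda^{-3}$ and $d=\dim H$. The vector $Z$ has a uniform direction and mean norm $2d/(ant\epsilon_0)$. Gaussian and spherical tail bounds show that, with probability at least $1/2$,
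$$\max_i|\langle V_i,\sigma\gamma\rangle|\le Cc_j\Lambda^{-5/2},\quad\|\gamma\|\le4\sqrt m,\quad\|Z\|\le\frac1{4\Lambda},\quad\max_i|\langle V_i,Z\rangle|\le\frac{C\sqrt{d\Lambda}}{ant\epsilon_0}\le\frac{c_j}4 .$$
We show that $w'=\Psi_j(\xi_j+\sigma\gamma)+Z$ belongs to $\mathcal W$ on this event.

4. *Removing the Gaussian noise.* Suppose $j<J$. Put $\xi=\xi_j+\sigma\gamma$, $y=\operatorname{prox}_{j+1}(\xi)$ and $u=\xi-y$. Then $u\in\partial F_{j+1}(y)$. The subgradients of the hinge functions give $u=\sum_i\beta_iV_i$ with
$$\langle u,y\rangle=\tfrac12c_j\sum_i|\beta_i|+F_{j+1}(y).$$
On the other hand,
$$\langle u,y\rangle=\langle u,\xi_j\rangle-\|u\|^2+\langle u,\sigma\gamma\rangle\le\tfrac14+\tfrac14c_j\sum_i|\beta_i| .$$
Therefore $\sum_i|\beta_i|\le1/c_j$ and $F_{j+1}(y)\le1/4$. Taking $\gamma=0$ gives the same coefficient bound for $w_j$. Firm nonexpansiveness now yields
$$\|u-w_j\|^2\le\langle u-w_j,\sigma\gamma\rangle\le2C\Lambda^{-5/2}\le(4\Lambda)^{-2}.$$
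Thus $\|w'-w_j\|\le1/(2\Lambda)$. Moreover $w'=\xi_j-y+\sigma\gamma+Z$, and the last two terms together contribute at most $c_j/2$ to each projection. Hence
$$\hat{\mathcal E}_j(w')\le a\{F_j(\xi_j)+F_{j+1}(y)\}\le a.$$
If $j=J$, then $w'=w_J+\sigma\gamma+Z$ and $\|\sigma\gamma\|\le4\Lambda^{-3}$, so both conclusions hold again. In either case $w'\in\mathcal W$.

5. *Prior mass.* The likelihood ratio of $N(\xi_j,\sigma^2I)$ to $N(0,\sigma^2I)$ has second moment at most $e^{1/\sigma^2}$. Cauchy–Schwarz gives $\pi_j(\mathcal W)\ge\frac14\exp(-\Lambda^6/c_j^2)$. The probability that (3) fails is at most $\exp(-2\Lambda^6/c_j^2)/\pi_j(\mathcal W)\le n^{-2}$. ∎

By composition, each run of Algorithm 2 is $5\epsilon$-private, and both tuned procedures are $15\epsilon$-private. There are fewer than $n$ rounds in total, so with probability $1-o(1)$ every application of (3) below succeeds. We work on this event and that of Lemma 1. The last term of (3) is called the *selection loss*.

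### A.3 Hölder design

**Lemma 3.** Uniformly over $\mathcal P^H_{1,m}$, the Hölder-design procedure has error $O(\Lambda t)$ with probability $1-o(1)$.

*Proof.* 1. *Reduction.* For each of the three choices of $(U,V)$, the functions $u(x)=f(x)\mathbb E[U\mid X=x]$ and $v(x)=f(x)\mathbb E[V\mid X=x]$ are $1/10$-Hölder with a numerical constant. For $v$ this holds in Euclidean norm. Put $I=t^{-1}\int_Wuv$. Orthogonality of cell averages gives
$$\|I-Q_L(U,V)\|\lesssim\delta_L^{1/5}\le t.$$
The first two integrals differ by $t^{-1}\int_Wf^2e(1-e)\tau/\sqrt m$. The $v_0$-coordinate of the third is $t^{-1}\int_Wf^2e(1-e)\ge3/64$. Their ratio is $\vartheta+O(t)$. It therefore suffices to estimate each $Q_L(U,V)$ within $O(\Lambda t)$.

2. *One increment.* Fix $\ell<L$. The Haar identity gives
$$b:=Q_{\ell+1}(U,V)-Q_\ell(U,V)=Q_\ell(\chi U,\chi V).$$
Define a positive semidefinite matrix by $w^\top\Gamma w=Q_\ell(\chi z_w,\chi z_w)$. Hölder continuity gives $|(\chi U)_C|\lesssim\eta$ and $\|(\chi V)_C\|\lesssim\eta$. Consequently, with $y=\chi z_{w,j}$ and any scalar function $g$,
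$$\operatorname{tr}\Gamma\lesssim\rho t,\qquad Q_\ell(\chi U,g)^2\lesssim\rho t\,Q_\ell(g,g),\qquad|Q_\ell(\chi U,y)-\langle b,w\rangle|\lesssim\eta\,\mathcal E_j(w).\tag{4}$$
Since $|y_C|\le3c_j$, we also have $Q_\ell(y,y)\le Q_\ell(y,\chi z_w)+3c_j\mathcal E_j(w)$. The inequality $2Q_\ell(y,\chi z_w)\le Q_\ell(y,y)+w^\top\Gamma w$ then gives
$$Q_\ell(y,y)\le w^\top\Gamma w+6c_j\mathcal E_j(w).\tag{5}$$

Consider a round with $\|P_Hb\|>t$. The tuning gives
$$\epsilon_0^{-1}\le2\rho^2\Lambda^6/\epsilon,\qquad ant\epsilon_0\ge m\Lambda^8/2,\qquad\eta a\le t\Lambda^{-4}.$$
Take the level $j$ and set $\mathcal W$ from Lemma 2. On $\mathcal W$ we have $\mathcal E_j\le2a$, so (4) yields
$$Q_\ell(\chi U,y)\ge t/(3\Lambda).\tag{6}$$
We claim that
$$\hat w^\top\Gamma\hat w\gtrsim t/(\rho\Lambda^2).\tag{7}$$

3. *Levels with $c_j>\rho^{-3}$.* Here $\Delta\lesssim\Lambda^2c_j/N+\Lambda\eta/(nt)$. By (1), (2) and $c_j^{-2}\le4m$, the selection loss is at most a constant times
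$$\frac{\Lambda^{14}\rho^5}{N\epsilon}+\frac{\Lambda^7\eta m}{nt\epsilon_0}\lesssim t\Lambda^{-4}+\frac{\eta a}\Lambda\lesssim t\Lambda^{-4}.$$
By (6), $S_j\ge t/(3\Lambda)-O(t\Lambda^{-3})$ on $\mathcal W$. By (4) and Lemma 1, the penalty ensures $S_j(w)\le\langle b,w\rangle+O(t\Lambda^{-12})$ for every $\|w\|\le2$. Thus $\langle b,\hat w\rangle\ge t/(4\Lambda)$. The middle inequality of (4) gives (7).

4. *Levels with $c_j\le\rho^{-3}$.* Here $\Delta\lesssim\Lambda^2c_j^2/N+c_j/(nt)$ and $c_ja\le t/(\rho\Lambda^4)$. The factor $c_j^2$ cancels in the first part of the selection loss, which is at most a constant times
$$\frac{\Lambda^{14}\rho^2}{N\epsilon}+\frac{\Lambda^6c_jm}{nt\epsilon_0}\lesssim\frac t{\rho\Lambda^4}.$$
The sampling error of $S_j$ is at most $\Lambda^5/\sqrt N+6c_ja\lesssim t/(\rho\Lambda^4)$. By (4) and (6), $S_j\gtrsim t/(\rho\Lambda^2)$ on $\mathcal W$. By (5), $S_j(w)\le w^\top\Gamma w+O(t/(\rho\Lambda^4))$ for every $\|w\|\le2$. This proves (7).

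5. *Termination.* Since $\hat w\perp E$ and $\|\hat w\|\le2$, each such round increases $\operatorname{tr}(P_E\Gamma)$ by at least $ct/(\rho\Lambda^2)$. By (4), there are at most $C\rho^2\Lambda^2<T$ such rounds. The final subspace therefore satisfies $\|b-P_Eb\|\le t$.

Its dimension is at most $T\Lambda$, so its release noise has expected norm $O(\rho^2\Lambda^8/(N\epsilon))=O(t\Lambda^{-10})$. The noise on $\hat I_0$ has expected norm $O(m\Lambda^3/(nt\epsilon))=O(t\Lambda^{-15})$. Sum over scales, and apply Lemma 1 and Markov's inequality. ∎

### A.4 Measurable design

**Lemma 4.** Suppose also that
$$n^2\epsilon t^7\ge\Lambda^{18}\min\{\sqrt m,t^{-1/2}\}.\tag{8}$$
Uniformly over $\mathcal P_{1,m}$, the measurable-design procedure has error $O(\Lambda^4t)$ with probability $1-o(1)$.

*Proof.* 1. *Population ratios.* Write $\mathbb E_C$ for expectation given $X\in C$. Put $\bar e_C=\mathbb E_CA$ and $f_C=\Pr(X\in C)/\delta$. Then
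$$Q_\ell(1-A,A)=\frac\delta t\sum_Cf_C^2\,\bar e_C(1-\bar e_C)\ge3/64 .$$
By (1), the noise in each denominator has expected size $O(\Lambda^3/(N\epsilon))=O(t\Lambda^{-15})$. With probability $1-o(1)$, every $\tilde D_\ell$ is therefore within $t$ of its population value.

Fix these denominators, and define $B_\ell$ by replacing $\hat Q_\ell$ with $Q_\ell$ in $\hat B_\ell$. Then
$$B_\ell(g)=\frac\delta{t\tilde D_\ell}\sum_Cf_C^2\,\mathbb E_C[(A-\bar e_C)g],\qquad|B_\ell(g)|\lesssim\|g\|_1 .$$
Let $\tilde\mu=(\mu_{1l})_l/\sqrt m$. Lipschitz continuity of the contrasts gives
$$\mathbb E_C[(A-\bar e_C)V]=\mathbb E_C[(e-\bar e_C)\tilde\mu]+\bar e_C(1-\bar e_C)\vartheta+O(t).$$
The first term is a within-cell covariance and has norm $O(\delta^{1/5})$. Hence $B_L(V)=\vartheta+O(t)$.

Overlap gives $|\langle\tilde\mu(x),w\rangle|\le4\mathbb E[|z_w|\mid X=x]$. Thus, for $\ell<L$, the increment $b=(B_{\ell+1}-B_\ell)(V)$ satisfies
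$$\|b\|\lesssim1,\qquad|\langle b,w\rangle|\lesssim t+\eta\|z_w\|_1\quad(\|w\|\le2).\tag{9}$$

2. *One round.* Suppose $\|P_Hb\|>\Lambda^3t$. Here $\epsilon_0=\epsilon\Lambda^{-6}$, so Lemma 2 applies. On its set $\mathcal W$,
$$\langle b,w\rangle\ge\Lambda^2t/2,\qquad\|z_w\|_1\le3c_j+2t.$$
By (9), this forces $c_j\ge t/\eta$. Hence $c_j^{-1}\le\min\{2\sqrt m,\sqrt{\rho/t}\}$. By (1), (2) and (8), the selection loss is at most a constant times
$$\frac{\Lambda^{14}}{c_jN\epsilon}+\frac{\Lambda^{13}m}{nt\epsilon}\lesssim t .$$
The bound $|B_\ell(g)|\lesssim\|g\|_1$ and Lemma 1 give $S_j(w)\le\langle b,w\rangle+O(t)$ for all $\|w\|\le2$. They also give $S_j(w)\ge\langle b,w\rangle-O(\Lambda t)$ on $\mathcal W$. Therefore $\langle b,\hat w\rangle\ge\|P_Hb\|/(4\Lambda)$.

3. *Termination.* Each such round multiplies $\|P_Hb\|^2$ by at most $1-1/(64\Lambda^2)$. After $\Lambda^4$ rounds, $\|b-P_Eb\|\le\Lambda^3t$. The sampling errors and release noises are bounded as in Lemma 3. Summing over scales proves the claim. ∎

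## B Lower-bound experiments and couplings

### B.1 Packing and common perturbations

Call a finite family of priors indexed by $\omega\in\Omega$ *$B$-coupled* if each induced dataset law can be coupled to one common law with expected Hamming distance at most $B$.

**Lemma 5** (Private packing). Suppose the priors are $B$-coupled, and the prior indexed by $\omega$ has constant target $\theta_\omega$. Suppose distinct targets have root-mean-square distance at least $2\Delta$. If $|\Omega|>2e^{4\epsilon B}$, every $\epsilon$-private estimator has maximal risk at least $\Delta/4$.

*Proof.* Otherwise, under each prior the estimator lies in the open $\Delta$-ball around $\theta_\omega$ with probability at least $3/4$. The coupled datasets differ in at most $4B$ records with probability at least $3/4$. Iterating the privacy inequality shows that each ball has probability at least $e^{-4\epsilon B}/2$ under the common law. The balls are disjoint, which is a contradiction. ∎

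For $d\ge8$, there are at least $2^{d/8}$ vectors in $\{\pm1\}^d$ with pairwise Hamming distance at least $d/8$ (Tsybakov, 2009, Lemma 2.9). We call such a set, or any subset of it, a *code*. Its pairwise root-mean-square distances are at least $1/\sqrt2$.

Fix a sufficiently small numerical $\kappa>0$. For $0<h\le1/4$, put $t=\kappa h$ and $\delta=h^5$. The window is now $[1/2-h,1/2+h]$. With $\phi(x)=\cos(\pi x/2)1\{|x|\le1\}$, define
$$g(x)=\phi\big((x-\tfrac12)/h\big),\qquad\phi_j(x)=\phi(x/\delta-j).$$
At each point at most two $\phi_j$ are nonzero, and $\sum_j\phi_j^2=1$. For independent fair signs $\lambda_j$, set
$$s=\sqrt t\,g\sum_j\lambda_j\phi_j,\qquad\psi=\frac{tg^2}{1-tg^2},\qquad v=s^2-\psi(1-s^2).$$
Then $\mathbb Es=\mathbb Ev=0$ at every point, $|s|\le\sqrt{2t}$, $|v|\le2t$ and $\psi(1/2)\ge t$.

The function $s$ is $C\sqrt t/\delta$-Lipschitz. Together with its uniform bound, this makes it $1/10$-Hölder with constant $C\sqrt\kappa$. The function $\psi$ is $C\kappa$-Lipschitz.

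Suppose that signs $U,Z$ have conditional moments
$$\mathbb E[U\mid X]=s,\qquad\mathbb E[Z\mid X]=s+\xi,\qquad\mathbb E[UZ\mid X]=v+s\xi\tag{10}$$
for a function $\xi$. The conditional regression slope of $Z$ on $U$ is then $-\psi$. For a fixed sign $\omega$, the variables $A=(1+U)/2$ and $Y=(1+\omega Z)/2$ therefore have
$$e=\frac{1+s}2,\qquad\mu=\frac{1+\omega\{s+\xi+\psi(1+s)\}}2,\qquad\tau=-\omega\psi.$$
These functions satisfy Definition 1 whenever $\xi$ is $1/10$-Hölder with constant $O(\sqrt\kappa)$.

### B.2 Uniform design

**Lemma 6** (Three coupled families). There are priors on uniform-design laws in $\mathcal P^H_{q,m}$ with the following properties.

- (a) For $\omega\in\{\pm1\}^p$, the targets are $t\omega$, and the family is $2nth$-coupled.
- (b) For $\omega\in\{\pm1\}^q$, the targets are $\theta_{kl}=-\psi(1/2)\omega_k$, and the family is $8n^2h^7$-coupled.
- (c) For any $\Omega\subset\{\pm1\}^p$ with $|\Omega|\le h^{-1/2}$, the targets are $-\psi(1/2)\omega$, and the family is $8n^2h^7$-coupled.

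*Proof.* In all parts $A_k=(1+U_k)/2$.

1. For (a), let the $U_k$ be independent fair signs. With probability $tg(X)^2$, set $Y_{kl}=(1+\omega_{kl}U_k)/2$ for all $k,l$. Otherwise draw independent fair outcomes. Then $\tau_{kl}=\omega_{kl}tg^2$ and $\mu_{kl}=(1-\tau_{kl})/2$. Redrawing the outcomes of the exceptional records produces a common law and changes at most $2nth$ records on average.

2. For (b), take independent copies $(s_k,v_k)$ of $(s,v)$ for $k\le q$. Mark each record in the window independently with probability $\alpha=\sqrt h$. Unmarked records receive independent fair signs $(U_k,Z_k)_{k\le q}$. Marked records receive signs whose density relative to fair signs is
$$\prod_{k=1}^q\Big\{1+\frac{(u_k+z_k)s_k(X)+u_kz_kv_k(X)}\alpha\Big\}.$$
This is nonnegative for small $\kappa$, and (10) holds with $\xi=0$. Set $Y_{kl}=(1+\omega_kZ_k)/2$.

Condition on the covariates and on which records are marked. Call a marked record *crowded* if another marked record lies within $2\delta$ of it. A marked record that is not crowded shares no latent sign with another marked record. Averaging its latent signs gives it fair signs, independently of the other records.

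Redrawing the signs of the crowded records therefore yields a law independent of $\omega$. Their expected number is at most $n^2(2h\alpha)(4\delta\alpha)=8n^2h^7$.

3. For (c), use the same construction and give each record a label $\Xi\in\Omega$. Marked records receive $\Xi=\omega$. Choose the labels of unmarked records, independently of their signs, so that $\Xi$ is uniform on $\Omega$ given $X$. This is possible because $\alpha\le1/|\Omega|$.

Set $Y_{kl}=(1+\Xi_{kl}Z_k)/2$. Unmarked records contribute zero to the relevant moments, so $(U_k,\omega_{kl}\Xi_{kl}Z_k)$ satisfies (10) with $\xi=0$. After the same redrawing, the labels are uniform and the signs are fair and independent of them. This law does not depend on $\omega$. ∎

### B.3 A design that hides the direction

If all outcome regressions vary along $\omega$, close pairs normally reveal $\omega_k\omega_l$ through correlations between different outcomes. The next experiment cancels these correlations.

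**Lemma 7** (Masked family). There is a numerical $m_0$ with the following property. Suppose
$$m_0\le m\le n^{3/118},\qquad1/n\le h\le1/4,\qquad nh^5m^{33/2}\le1.$$
Then there are priors on $\mathcal P_{1,m}$, indexed by $\omega\in\{\pm1\}^m$, with targets $-\psi(1/2)\omega$, that are $Cn^2h^7\sqrt m$-coupled.

*Proof.* 1. *A coarser outcome field.* Put
$$\eta^2=72\,t\,m^{5/2},\qquad\bar\delta=(72m^{5/2})^5\delta,\qquad\bar\phi_i(x)=\phi(x/\bar\delta-i).$$
The hypotheses give $n\bar\delta\lesssim m^{-4}$. For large $m_0$, we thus have $n\bar\delta\le1/12$ and $\bar\delta\le h$.

Draw $\zeta_i$ independently and uniformly from $\{\pm1\}^m$, and set $\xi(x)=\eta g(x)\sum_i\zeta_i\bar\phi_i(x)$. Since $\eta=\sqrt\kappa\,\bar\delta^{1/10}$, every coordinate of $\xi$ is $1/10$-Hölder with constant $C\sqrt\kappa$.

2. *The design.* The set $I_j=\{i:|i\bar\delta-j\delta|<\bar\delta+\delta\}$ has at most four elements. With further independent fair signs $\nu_j$, define
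$$\sigma_j^2=\frac1{128m^{5/2}}\Big(2m^2-\sum_{i\in I_j}\sum_{k<l}\zeta_{ik}\zeta_{il}\Big),\qquad F=\frac34+\sum_j\nu_j\sigma_j\phi_j .$$
Then $0\le\sigma_j^2\le1/32$ and $1/2\le F\le1$.

For each record, draw a uniform proposal $x\in[0,1]$. Keep it if it lies outside the window. Inside the window, retain it with probability $F(x)$, and otherwise relocate it uniformly outside the window. The resulting density is $F$ inside the window and lies in $[1,3/2]$ outside.

3. *Treatment and outcomes.* Given $X=x$, draw $(U,Z)\in\{\pm1\}^{1+m}$ with density $1+G$ relative to fair signs, where $G=G_1+G_2$ and
$$G_1=us+\langle z,\xi+s\mathbf 1\rangle,\qquad G_2=u\langle z,s\xi+v\mathbf 1\rangle .$$
We have $|G|\le\alpha:=Cm\eta$. The hypotheses give $\alpha^2\lesssim hm^{9/2}\le n^{-1/5}m^{6/5}$, so $\alpha\le1$ for large $m_0$.

Each $(U,Z_l)$ satisfies (10). Setting $A=(1+U)/2$ and $Y_l=(1+\omega_lZ_l)/2$ gives the required class membership and target. We couple the dataset law for $\omega$ to that for $\mathbf 1$.

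4. *Clusters.* Condition on the proposals, and link those in the window at distance less than $6\bar\delta$. Different connected clusters use disjoint latent variables and are therefore independent.

Within a cluster, consider the retention indicators and the signs of retained records. Changing $\mathbf 1$ to $\omega$ acts on this law by multiplying every $z$ coordinatewise by $\omega$. A maximal coupling of a cluster of size $k$ costs at most $k$ times the resulting total variation distance. Records outside the window have fair signs and can be generated with shared randomness. Call two proposals *close* if their distance is less than $2\delta$.

Suppose first that a cluster has no close pair. Average over $\lambda$ and $\nu$. Each proposal is then retained independently with probability $3/4$, and the retained signs have density $\mathbb E_\zeta\prod_i\{1+\langle z_i,\xi(x_i)\rangle\}$. This is invariant under multiplication by $\omega$, so the distance is zero.

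For any cluster, the retention probabilities do not involve $\lambda$ and are unchanged by $\zeta\mapsto-\zeta$. Thus $G$ has mean zero conditional on the retention indicators. Write $1+G=(1-\alpha)+\alpha(1+G/\alpha)$. If at most one record uses the second mixture component, all signs are fair. Hence the distance is at most $k^2\alpha^2$.

5. *An isolated close pair.* Let the cluster consist of close proposals $x,x'$, with primes denoting the second record. If at most one is retained, its signs are fair. When both are retained, the subprobability density of their signs is
$$\mathbb E[FF']+\mathbb E[FF'G_1G_1']+\mathbb E[FF'G_2G_2'].$$
The linear terms vanish by step 4. The mixed terms vanish under $(\lambda,\zeta)\mapsto-(\lambda,\zeta)$. Since $|G_2|\lesssim\alpha\sqrt t$, the last term is $O(t)$.

Put $\Phi=\sum_j\phi_j(x)\phi_j(x')$ and $\bar\Phi=\sum_i\bar\phi_i(x)\bar\phi_i(x')$. Then $\mathbb E[FF']=9/16+\Phi/(64\sqrt m)$, and
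$$\mathbb E[FF'G_1G_1']=\mathbb E[FF']\,tgg'\Phi\Big(u+\sum_kz_k\Big)\Big(u'+\sum_lz_l'\Big)+\sum_{k,l}\mathbb E[FF'\xi_k\xi'_l]\,z_kz'_l .$$
If $\phi_j(x)\ne0$, then $I_j$ contains every $i$ with $\bar\phi_i(x)\ne0$. For $k\ne l$, the definition of $\sigma_j^2$ therefore gives
$$\mathbb E[FF'\xi_k\xi_l']=-\frac{\eta^2}{128m^{5/2}}\,gg'\Phi\bar\Phi=-\frac9{16}\,tgg'\Phi\bar\Phi .$$
The total coefficient of $z_kz_l'$ for $k\ne l$ is thus
$$tgg'\Phi\Big\{\frac9{16}(1-\bar\Phi)+\frac\Phi{64\sqrt m}\Big\}=O(t/\sqrt m),$$
because $|1-\bar\Phi|\lesssim\delta/\bar\delta$.

By orthogonality, these terms together have $L^1$ norm $O(t\sqrt m)$ under fair signs. The same holds for the terms $uz'_l$ and $u'z_k$. The terms $uu'$ and $z_kz_k'$ are invariant under multiplication by $\omega$. The total variation distance is therefore $O(t\sqrt m)$.

6. *Summation.* Order a cluster from left to right. If it contains a close pair, one consecutive gap is less than $2\delta$. The expected number of such clusters of size $k$ is at most $n^k(2h)(k-1)(2\delta)(6\bar\delta)^{k-2}$. The total expected coupling cost is at most
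$$Cn^2h\delta\Big\{t\sqrt m+\alpha^2\sum_{k\ge3}k^4(6n\bar\delta)^{k-2}\Big\}\lesssim n^2h\delta\,\big(t\sqrt m+\alpha^2n\bar\delta\big).$$
Finally, $\alpha^2n\bar\delta\lesssim t\,n\delta\,m^{17}\le t\sqrt m$ and $h\delta t\le h^7$. ∎

## C Proofs of the main results

*Proof of Theorem 1.* 1. Consider first $q=1$ and the base procedures. For Hölder design take $t=\Lambda^9r(1)$. For measurable design take
$$t=\Lambda^9\min\big\{r(\sqrt m),\ \max\{r(1),(n^2\epsilon)^{-2/15}\}\big\}.$$
If $t>1$, or $n$ is below the numerical threshold, the zero estimator satisfies the required bound. Otherwise (1) holds, and so does (8) in the measurable case. By Lemmas 3 and 4, the error is $O(\Lambda^4t)$ with probability at least $3/4$.

2. For a fixed sample, form $k=2\lceil4\log n\rceil+1$ disjoint groups of size $2n'$, where $n'=\lfloor n/(2k)\rfloor$. On each group, run the base procedure with parameters $n'$ and $\epsilon/15$, using an independent Poisson count. A record enters only one group, so the outputs are jointly $\epsilon$-private. This change of parameters increases the benchmarks by at most $C\sqrt{\log n}$.

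3. By Hoeffding's inequality, more than half the outputs are accurate with probability at least $1-1/n$. On that event, the output with the smallest median distance to all outputs has at most three times the same error. Multiply it by $\sqrt m$ and project onto $[-1,1]^m$. The square root of its expected squared loss satisfies the asserted bound, since $4+9+1/2\le14$.

4. For general $q$, apply this procedure to each treatment with budget $\epsilon/q$, and average the squared losses. ∎

*Proof of Theorem 2.* The upper bound is Theorem 1.

1. We use [S, Theorem 2 and Lemma 7]. For $q=m=1$, they give the lower bound
$$2^{-20}\min\big\{1,\max\{n^{-1/4},(n^2\epsilon)^{-1/7},(n\epsilon)^{-1/2}\}\big\}$$
using only uniform-design laws. Duplicating the treatment and outcome, then averaging the coordinates of a vector estimator, transfers this bound to all $q,m$. Up to constants, it covers each case below in which the packing dimension is less than 16. It also covers $n\epsilon<1$.

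2. If $p\ge16$, use Lemma 6(a) with a full code in $\{\pm1\}^p$ and $h=\frac14\min\{1,(n\epsilon/p)^{-1/2}\}$. Then $4\epsilon B\le\kappa p/2$. Lemma 5 gives risk at least $ch$.

3. If $q\ge16$, use Lemma 6(b) with a full code in $\{\pm1\}^q$ and $h=\frac14\min\{1,(n^2\epsilon/q)^{-1/7}\}$. Then $4\epsilon B\le q/512$. Lemma 5 again gives risk at least $ch$.

4. Let $d=\min\{p,\lfloor\frac12\log n\rfloor\}$, and suppose $d\ge16$ and $n\epsilon\ge1$. Take $h=\frac14(n^2\epsilon/d)^{-1/7}$ and a code in $\{\pm1\}^p$ of size $\lceil2^{d/8}\rceil$. Since $n\ge e^{2d}$,
$$h^{-1/2}\ge2(n/d)^{1/14}\ge2\cdot2^{d/8}.$$
Lemma 6(c) applies with $4\epsilon B\le d/512$, and Lemma 5 gives risk at least $ch$. The largest of these four lower bounds proves the theorem. ∎

*Proof of Theorem 3.* The upper bound is Theorem 1. Theorem 2 gives $R_{1,m}\ge c\,r(1)$, which suffices when $m<m_0$.

For $m\ge m_0$, take $h=c_*(n^2\epsilon/\sqrt m)^{-1/7}$ with a small numerical $c_*\le1/4$. Then
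$$nh^5m^{33/2}=c_*^5\big\{m^{118}/(n^3\epsilon^5)\big\}^{1/7}\le c_*^5,$$
which also implies $h\le1/4$. We have $m\le n^{3/118}$ and, after enlarging $m_0$ if necessary, $h\ge c_*n^{-2/7}\ge1/n$.

Lemma 7 now gives $4\epsilon B\le Cc_*^7m$. For small $c_*$, Lemma 5 with a full code in $\{\pm1\}^m$ yields $R_{1,m}\ge ch$. Combining the two lower bounds gives $c\,r(\sqrt m)$. ∎

*Proof of Proposition 1.* The lower bound follows from Theorem 2 and $\mathcal P^H_{q,m}\subset\mathcal P_{q,m}$. If $m=1$, then $r(q\sqrt m)=r(q)$. If $\epsilon/q\ge n^{-1/8}$, then $(n^2\epsilon/q)^{-2/15}\le n^{-1/4}\le r(q)$. Theorem 1 gives the upper bound in both cases. ∎

## References

[S] The source manuscript on optimal pure differentially private pointwise treatment-effect estimation and honest interval inference.

Acharya, J., Sun, Z. and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.

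Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Asiaee, A. and Aryan, K. (2026). Workload-preserving differentially private synthetic data for causal inference via maximum-entropy calibration. arXiv:2607.08122.

Chaudhuri, K., Monteleoni, C. and Sarwate, A. (2011). Differentially private empirical risk minimization. *JMLR* 12.

Chaudhuri, K., Sarwate, A. and Sinha, K. (2012). Near-optimal algorithms for differentially-private principal components. arXiv:1207.2812.

Dagan, Y., Jordan, M., Yang, X., Zakynthinou, L. and Zhivotovskiy, N. (2024). Dimension-free private mean estimation for anisotropic distributions. arXiv:2411.00775.

Dziugaite, G. K. and Roy, D. (2018). Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

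Kapralov, M. and Talwar, K. (2013). On differentially private low rank approximation. *SODA*.

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52.

Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes & margins. *NeurIPS*.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Nguyen, H. L., Ullman, J. and Zakynthinou, L. (2020). Efficient private algorithms for learning large-margin halfspaces. *ALT*; arXiv:1902.09009.

Singhal, V. and Steinke, T. (2021). Privately learning subspaces. arXiv:2106.00001.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
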